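# What One Data Point Is Worth: Upper and Lower Bounds for Memoryless Closed-Loop Learning in Finite Exponential Families

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a model is repeatedly refitted to its own samples, one external data point per iteration can prevent collapse, but maximum likelihood then leaves an error that does not vanish with the sample size. We ask how much any other estimator can gain. We consider $D$-parameter exponential families on a finite set, with mean parameters confined to a fixed cube inside their domain. The learner applies the same rule at every iteration and sees only the current $n$ data points, of which an unmarked $1\le m\le\sqrt n$ come from a ground truth in the family. Errors are worst-case over the ground truth and the initial model. For $D\ge2$, the smallest squared error that can be reached in polynomial time and then maintained is $m^{-2/D}n^{-(1-1/D)}$, up to logarithms. For fixed $m$, this rate is attained by a randomised estimator that equals maximum likelihood with probability tending to one. For $D=1$, maximum likelihood is optimal in the same sense, and at fixed $m$ no such learner makes the error vanish, even with unlimited time.

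***Introduction***--. Suppose that each generation of a model is trained on a large sample from the previous generation, in which a few real data points are hidden. How close to the truth can it be kept? The question arises from the study of model collapse, the degradation of generative models trained on their own output [1, 2].

Jangjoo, Marsili and Roudi [3] analysed this loop for an Exponential Family (EF), with $M$ synthetic points and $m$ points from a ground truth $q$ at each iteration. For maximum *a posteriori* estimation with prior $p_0$, they found that as $M\to\infty$ the parameters have the stationary distribution

$$p_{st}(\theta)\propto p_0^2(\theta)\,e^{-2m\,D_{\rm KL}(q|\theta)}.\tag{1}$$

Maximum Likelihood (ML) is the case of constant $p_0$. Thus $m=1$ can prevent collapse. But $M$ is absent from Eq. (1): the squared error is of order $1/m$, as if only the latest real data were available. The exact recursion of Bakshi and Chakraborty [4] for categorical models gives the same order at fixed sample size.

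Smaller errors are known when the sample size grows across generations [4] or when past data are retained [5–7]. In the latter setting, Kanabar and Gastpar [5] give minimax bounds, and Amin *et al.* [6] show that empirical risk minimisation can be improved. Here we allow neither resource. We keep the loop of Ref. [3], on a finite sample space and a compact set of models, and optimise over all estimators.

We first show that, with two or more parameters, a rare modification of ML turns one real point per iteration into an error of order $M^{-(1-1/D)}$, up to logarithms. We then prove that no estimator achieves a better exponent in polynomial time. Finally, we show that with one parameter and fixed $m$ the error stays bounded away from zero, however long one waits.

The mechanism is that the model can serve as a memory. We therefore borrow ideas from inference with finite-state machines, due to Hellman and Cover [8] and Leighton and Rivest [9] and surveyed in Ref. [10]. Those machines have a reliable memory and see the real data directly. In closed-loop learning the state is continuous, and both the memory and the real data must be read from a single noisy sample.

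***Closed-loop learning with an arbitrary estimator***--. Let $\mathcal S$ be finite and consider the family

$$f(s|\theta)\propto e^{\theta\cdot\phi(s)},\qquad s\in\mathcal S,\quad\theta\in\mathbb R^D,\tag{2}$$

where $1,\phi_1,\dots,\phi_D$ are linearly independent. We label models by their mean parameter $\varphi=\langle\phi\rangle_\theta$ and write them as $f_\varphi$. Models are confined to a closed cube $Q$ in the interior of the convex hull of $\phi(\mathcal S)$. After an affine change of $\phi$, we may take $Q=[0,1]^D$. On $Q$, the probabilities $f_\varphi(s)$ are smooth and bounded away from zero.

The ground truth is $q=f_\mu$, with $\mu\in Q$ unknown. We put $n=M+m$ and assume throughout that $1\le m\le\sqrt n$ and that $n$ is larger than a constant. All constants, including those written $c$ and $C$, are positive and depend only on the family and on $Q$. The dynamics is:

**1** Draw $M$ points from $f_{\varphi_t}$ and $m$ points from $q$, independently, and shuffle them.

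**2** Apply a *rule* to these $n$ points to obtain $\varphi_{t+1}\in Q$.

**loop** Discard the data and return to step 1.

A rule is any estimator, possibly randomised, that is the same at every iteration. It may depend on $M$ and $m$. It is not told $t$, $\varphi_t$ or which points are real. Its error after time $T$ is

$$\mathcal E(T)=\sup_{\mu,\varphi_0\in Q}\ \sup_{t\ge T}\ \big\langle|\varphi_t-\mu|^2\big\rangle .\tag{3}$$

On $Q$, the squared distance and the Kullback–Leibler divergence agree up to constant factors, so our bounds hold for both.

Let $\bar\phi$ be the average of $\phi$ over the $n$ points. By ML we mean the rule that returns the point of $Q$ nearest to $\bar\phi$, which is the usual ML estimate whenever $\bar\phi\in Q$. The martingale property of Ref. [3] becomes

$$\langle\bar\phi\,|\,\varphi_t\rangle=\varphi_t+\frac mn(\mu-\varphi_t).\tag{4}$$

Projection on $Q$ cannot increase the distance to $\mu$. The mean squared error of ML therefore satisfies $e_{t+1}\le(1-m/n)^2e_t+C/n$, which gives $\mathcal E(n)\le C/m$.

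***Improving on ML ($D\ge2$)***--. A sample of size $n$ identifies the model that produced it to within about $n^{-1/2}$. The learner can thus pass one of about $n^{D/2}$ messages to its successor by choosing $\varphi$ on a grid. The successor recovers the grid point by rounding $\bar\phi$. By Eq. (4), the rounding residual is biased towards the truth, by about $m/\sqrt n$ standard deviations. The loop can therefore run a finite automaton driven by weakly biased coins. This leads to the following result (see Appendix A).

**Theorem 1.** *Let $D\ge2$. There is a constant $\lambda_0$ such that, whenever $\max(\lambda_0,m^2)\le\lambda\le n$, there is a rule that returns the ML estimate with probability at least $1-2\lambda/n$ on every data set and satisfies*

$$\mathcal E(n\lambda^6)\le C\,m^{-2/D}\lambda^{-(1-1/D)}\log^5\lambda .\tag{5}$$

Taking $\lambda=n$ gives the rate stated in the abstract. For fixed $m$, the choice $\lambda=n/\log n$ loses only one more logarithm. The rule then equals ML with probability tending to one, so on independent data it has the same limit law as ML.

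One may also keep $\lambda$ fixed as $M\to\infty$. The rule then departs from ML with probability $O(1/M)$ and needs $O(M)$ iterations, the time scale of the diffusion in Ref. [3]. Even with $m=1$, its error is as small as desired if $\lambda$ is large enough.

***The general lower bound***--. The count above suggests that the available resource is the number of messages times the bias per message, $n^{D/2}\cdot m/\sqrt n$. In Appendix B we show that this quantity limits every rule, including rules that use more than the sufficient statistics.

**Theorem 2.** *For every rule and every $T\ge1$,*

$$\mathcal E(T)\ \ge\ \frac{c}{\log^3(nT)}\times\begin{cases}m^{-1},&D=1,\\[2pt] m^{-2/D}\,n^{-(1-1/D)},&D\ge2.\end{cases}\tag{6}$$

For $T=n^a$ with any fixed $a\ge7$, Eq. (6) is matched up to logarithms by Theorem 1 when $D\ge2$, and by ML when $D=1$.

***The one-parameter case and the stationary state***--. For $D=1$, Eq. (6) leaves room for a slow decay of the error with $n$, or for a rule that succeeds after an extremely long time. Both are excluded by the next result (see Appendix C).

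**Theorem 3.** *Let $D=1$. For every rule the stationary distribution $p^\mu_{st}$ of the model is unique, and*

$$\|p_{st}^{\mu}-p_{st}^{\mu'}\|_{\rm TV}\le Cm\,|\mu-\mu'|.\tag{7}$$

*Consequently $\mathcal E(T)\ge c/m^2$ for every $T$.*

As an illustration, take $m=1$ in the fully connected Ising model of Ref. [3], with a fixed number of spins. If only the field is fitted, every rule has an error of order one. If the coupling is fitted too, the best error in polynomial time is $M^{-1/2}$, up to logarithms. The upper bound also covers ground truths in $Q$ whose coupling is zero. A parameter that is not needed to describe the data can thus be useful as memory.

***Discussion***--. For the finite families considered here, the independence of Eq. (1) from $M$ reflects a real obstruction when $D=1$. When $D\ge2$ it is a consequence of the choice of estimator. Under the best polynomial-time rule, one unmarked real point per iteration gives the accuracy of about $M^{1-1/D}$ real points.

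Our rule shows what is possible and is not meant as a training method. It is randomised, it uses the value of $m$, and its constants are not controlled as $D$ grows.

Two questions about unlimited time remain open. For $D\ge2$, Theorem 2 fixes the exponent for times up to $\exp(n^{o(1)})$, but not for rules that relax more slowly. For $D=1$, the optimal stationary error lies between $c/m^2$ and $C/m$, and we have not determined its dependence on $m$.

## Appendix A: An automaton in parameter space

Throughout this appendix $D\ge2$ and $\lambda$ is large.

### 1. The automaton

Each state of an automaton either halts, or carries a question $(a,y)\in\{1,\dots,D\}\times[0,1]$ and has two successors. In an *ideal run*, the successor is chosen by a fresh coin with

$$P(\text{heads})=\tfrac12+\beta(\mu_a-y).\tag{A1}$$

**Lemma 1.** *Let $0<\beta\le1/4$ and $\epsilon=2^{-L}\in[\lambda^{-1/2},1]$. There is an automaton with at most $C_0\beta^{-1}\epsilon^{-D}\log^2\lambda$ states, whose halting states are labelled by $j\in\{1,\dots,2^L\}^D$, with the following property. For every $\mu\in Q$, an ideal run halts with $|j\epsilon-\mu|_\infty<2\epsilon$ with probability at least $1-1/\lambda$, and its mean duration is at most $C\beta^{-2}\epsilon^{-3}\log^2\lambda$.*

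*Proof.* We combine random-walk tests, as in Refs. [8, 10], and find the least significant digits first, as in phase estimation [11]. The expensive tests are then run while little is stored.

A *test* of $(a,y)$ at resolution $\rho$ runs a walk from $0$, moving up on heads and down on tails, until it hits $\pm H$, where $H=\lceil\log\lambda/(\beta\rho)\rceil$. It answers "above" at $H$ and "below" at $-H$. By the gambler's ruin formulas, its mean duration is at most $H^2$. If $|\mu_a-y|\ge\rho$, it errs with probability at most $e^{-4\beta\rho H}\le\lambda^{-4}$.

A *scan* tests $y=\rho,2\rho,\dots,1$ in turn. It returns the first $y$ with answer "below", or $1$ if there is none. If no test with $|\mu_a-y|\ge\rho$ errs, the result is at distance less than $2\rho$ from $\mu_a$. A scan uses at most $C\beta^{-1}\rho^{-2}\log\lambda$ states.

The automaton runs stages $i=0,\dots,L$. In stage $i$ it scans each coordinate $a$ at resolution $\rho_i=2^i\epsilon$.

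- In stage $0$, write the result as $j_a\epsilon$ and retain only $j_a \bmod 16$.
- In stage $i\ge1$, the residue $j_a\bmod 2^{i+3}$ is known. Barring errors, the result $y$ satisfies $|y/\epsilon-j_a|<2^{i+1}+2\le2^{i+2}$. These two facts determine $j_a$. Retain $j_a\bmod2^{i+4}$.

After stage $L$ the residues determine $j$, and the automaton halts. Inconsistent outcomes are handled arbitrarily within this scheme.

The number of states in stage $i$ is at most

$$C\,2^{iD}\beta^{-1}\rho_i^{-2}\log\lambda=C\beta^{-1}\epsilon^{-D}\rho_i^{D-2}\log\lambda .$$

Since $\rho_i\le1$, $D\ge2$ and $L\le\log\lambda$, the state count follows. There are at most $2D/\epsilon\le2D\sqrt\lambda$ tests, which gives the other two claims. ∎

### 2. The rule

For a large constant $A$, let $h$ be the power of two with $A\log\lambda/\sqrt\lambda\le h<2A\log\lambda/\sqrt\lambda$. Put

$$\gamma=\frac\lambda n,\qquad\alpha=\frac{m}{\lambda+m-\gamma m}\in\Big[\frac m{2\lambda},\frac m\lambda\Big],\qquad\beta=\frac\alpha{4h}.$$

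Since $m\le\sqrt\lambda$, we have $\alpha\le h$ and $\beta\le1/4$. Let $\epsilon$ be the smallest power of two with $C_0\beta^{-1}\epsilon^{-D}\log^2\lambda\le(2h)^{-D}$. Then

$$\epsilon\ge2h,\qquad\epsilon^2\le C\,m^{-2/D}\lambda^{-(1-1/D)}\log^5\lambda\le1 .\tag{A2}$$

Also $\beta\epsilon\ge1/(4\lambda)$, so the mean duration in Lemma 1 is at most $\lambda^3$.

Identify the states of the automaton with distinct points of the grid $\{h,3h,\dots,1-h\}^D$, which has $(2h)^{-D}$ points. Place the halting state $j$ at $j\epsilon-(h,\dots,h)$.

With probability $\gamma\lambda^{-6}$ the rule *resets*, that is, it returns the start state. Otherwise it returns the ML estimate with probability $1-\gamma$ and *ticks* with probability $\gamma$.

At a tick it finds the grid point $v$ nearest to $\bar\phi$. If $v$ is halting or unused, it returns $v$. If $v$ carries the question $(a,y)$, it returns the successor selected by a coin with heads probability

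$$\frac12+\frac{\bar\phi_a-v_a-\alpha(y-v_a)}{4h},\tag{A3}$$

truncated to $[0,1]$.

### 3. Proof of Theorem 1

First switch off resets. Consider a *block* of iterations that starts at a grid point $v$ and ends at the next tick. Its length $\tau\ge1$ is geometric with parameter $\gamma$.

Let $\psi_0=v,\psi_1,\dots$ be the successive values of $\bar\phi$ under ML without projection, generated independently of $\tau$. If $\psi_k\notin Q$, the next synthetic data are drawn from any distribution on $\mathcal S$ with mean $\psi_k$. By Eq. (4),

$$\langle\psi_\tau\rangle-v=\big\langle1-(1-m/n)^\tau\big\rangle(\mu-v)=\alpha(\mu-v).\tag{A4}$$

Let $E$ be the event that $|\psi_k-v|_\infty<h$ for all $k\le\tau$. With $k_0=\lceil10\gamma^{-1}\log\lambda\rceil$ we have $P(\tau>k_0)\le\lambda^{-10}$. Up to time $k_0$, the accumulated drift is at most $Cmk_0/n\le h/2$ for large $A$. The remainder is a martingale with $nk_0$ increments, one per data point, each bounded by $C/n$. By the maximal Azuma inequality, it reaches $h/2$ with probability at most $2De^{-ch^2n/k_0}$, which is below $\lambda^{-10}$ for large $A$. Hence $P(E^c)\le2\lambda^{-10}$.

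On $E$, no projection occurs, the tick recovers $v$, and Eq. (A3) needs no truncation. Evaluated at $\psi_\tau$, the untruncated expression (A3) is bounded by $C/h$, and by Eq. (A4) its mean is exactly (A1). Each block can therefore be coupled to a step of an ideal run so that, except with probability $C\lambda^{-10}/h\le\lambda^{-9}$, the event $E$ holds and the successors agree. Here a halting state is its own successor.

Now restore resets and fix $t\ge n\lambda^6=\lambda^7/\gamma$. Except with probability $O(1/\lambda)$, the time since the last reset lies between $\lambda^4/\gamma$ and $\lambda^7/\gamma$. Conditionally on that time, the process since the reset is a reset-free run from the start state. Except with a further probability $O(1/\lambda)$:

- the run contains between $\lambda^4/2$ and $2\lambda^7$ ticks;
- the coupling succeeds in the first $2\lambda^7+1$ blocks;
- the ideal run halts correctly within $\lambda^4/2$ steps, by Lemma 1 and Markov's inequality.

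In that case $\varphi_t$ is within $h$ of a correct halting state in each coordinate, so $|\varphi_t-\mu|_\infty\le3\epsilon$. Thus $\langle|\varphi_t-\mu|^2\rangle\le C\epsilon^2+C/\lambda$, and Eq. (A2) gives Eq. (5). ∎

## Appendix B: Reduction to a finite chain

### 1. One iteration

Let $x=(x_s)_{s\in\mathcal S}$ be the histogram of the $n$ points. Given $x$, their order is uniform, so a rule amounts to a Markov kernel $K(x,d\varphi)$. Let $W(\varphi,x)>0$ be the probability of $x$ when the model is $\varphi$. It also depends on $\mu$, and $\partial$ denotes the derivative in any one coordinate of $\mu$. Put

$$z=z(\varphi,x)=1+n^{-1/2}\max_s|x_s-nf_\varphi(s)|\le2\sqrt n .$$

**Lemma 2.** *With $d=\sqrt n\,|\varphi-\varphi'|$ and $\xi=Cmz/\sqrt n$,*

$$\sum_{x:\,z\ge r}W(\varphi,x)\le Ce^{-cr^2},\tag{B1}$$

$$\Big|\log\frac{W(\varphi',x)}{W(\varphi,x)}\Big|\le C(zd+d^2),\tag{B2}$$

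$$|\partial W|\le\xi W,\qquad|\partial^2W|\le(\xi+\xi^2)W.\tag{B3}$$

*Proof.* The mean of $x_s$ is within $m\le\sqrt n$ of $nf_\varphi(s)$, so (B1) follows from Hoeffding's inequality.

Let $B_k$ be the multinomial law of $k$ draws from $f_\varphi$, and let $e_s$ be the unit vectors. Then

$$W(\varphi,x)=\sum_{s_1,\dots,s_m}q(s_1)\cdots q(s_m)\,B_M(x-e_{s_1}-\dots-e_{s_m}).$$

Replacing $\varphi$ by $\varphi'$ changes the logarithm of each nonzero term by

$$\sum_s\big[nf_\varphi(s)+O(z\sqrt n)\big]\log\frac{f_{\varphi'}(s)}{f_\varphi(s)}=-nD_{\rm KL}(f_\varphi|f_{\varphi'})+O(zd).$$

This proves (B2).

For (B3), fix a small constant $c_0$. If $z\ge c_0\sqrt n$, it suffices to use $|\partial q|,|\partial^2q|\le Cq$. Otherwise put $x'=x-e_{s_1}-\dots-e_{s_{m-1}}$ and use

$$B_M(x'-e_{s_m})=B_{M+1}(x')\,\frac{x'_{s_m}}{(M+1)f_\varphi(s_m)}.$$

The last factor is $1+O(z/\sqrt n)$ and is at least $1/2$. Since $\sum_s\partial q(s)=\sum_s\partial^2q(s)=0$, its leading term cancels when the derivatives act on $q(s_m)$. This contribution is therefore $O(z/\sqrt n)W$, and by symmetry there are $m$ equal contributions.

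When two derivatives act on $q(s_{m-1})$ and $q(s_m)$, apply the identity twice. The resulting factor is $(1+\zeta_{s_{m-1}})(1+\zeta'_{s_m})+O(1/n)$, with $\zeta,\zeta'=O(z/\sqrt n)$. The same cancellation makes each of these $m(m-1)$ contributions $O(z^2/n)W$. ∎

By (B1), we can fix a constant $r_0$ such that $z<r_0$ always has probability at least $1/2$.

### 2. Regeneration

We use the splitting technique of Ref. [12]. Divide $Q$ into $\lceil\sqrt n\rceil^D$ equal cubic cells with centres $\varphi^i$. Let $\nu_i$ be the law $W(\varphi^i,\cdot)$ at $\mu=0$, conditioned on $z<r_0$. By (B2), (B3) and $m\le\sqrt n$, there is a constant $b$ such that

$$W(\varphi,\cdot)\ge2b\,\nu_i\qquad\text{for all }\varphi\text{ in cell }i\text{ and all }\mu\in Q .$$

We may thus generate each histogram as follows. With probability $b$ the process *regenerates* at the current cell $i$ and draws $x$ from $\nu_i$. The remaining probability is distributed according to the residual $R=W-b\nu_i$. Since $R\ge W/2$ and $\nu_i$ does not depend on $\mu$, the residual obeys (B3) with a larger constant.

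Fix $\varphi_0$ and let $\ell=\log(nT)$. After each histogram, stop independently with probability $(nT)^{-3}$ and output that histogram. Applying $K$ to the output gives the model at an independent time, which is less than $T$ with probability at most $(nT)^{-2}$.

The regenerations cut the trajectory into excursions. Call an excursion *good* if it has at most $C_1\ell$ residual draws, each with $z\le C_1\sqrt\ell$. For large $C_1$, a union bound over iterations shows that all excursions are good, except with probability

$$(nT)^3\big[(1-b)^{C_1\ell}+Ce^{-cC_1^2\ell}\big]\le(nT)^{-2}.$$

Define a finite chain whose transient states are the cells and a start state, $N\le Cn^{D/2}$ in all, and whose absorbing states are the output histograms. Let $w_\mu(i,j)$ be the probability that an excursion from $i$ is good and ends at $j$. The chain moves with probabilities proportional to these weights.

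In the weight of a good excursion, only the at most $C_1\ell$ factors $R$ depend on $\mu$. Hence the support of $w_\mu$ is independent of $\mu$, and

$$|\partial w_\mu|\le\delta w_\mu,\qquad|\partial^2w_\mu|\le(\delta+\delta^2)w_\mu,\qquad\delta=Cm\ell^{3/2}/\sqrt n .\tag{B4}$$

Absorption is certain, since the start state can lead to a cell and every cell can lead directly to an output. Let $\pi_\mu$ be the law of the absorbing state. Normalising the weights only increases them, so $\pi_\mu$ is within $(nT)^{-2}$ of the true output law in total variation. We conclude that one sample from $\pi_\mu$ yields an estimator $\hat\mu$ with

$$\sup_\mu\big\langle|\hat\mu-\mu|^2\big\rangle\le\mathcal E(T)+2D(nT)^{-2}.\tag{B5}$$

The right-hand side of Eq. (6) is at least $c/(n\ell^3)$, so the last term is negligible. It remains to bound the error of $\hat\mu$ from below.

We use the forest formula for absorption probabilities [13]. A *forest* $F$ assigns a successor $F(i)$ to each transient state, without creating cycles or loops. Give it probability

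$$P_\mu(F)=\frac1{Z}\prod_iw_\mu(i,F(i)),\qquad Z=\sum_F\prod_iw_\mu(i,F(i)).\tag{B6}$$

The formula states that the absorbing state reached by following $F$ from the start has law $\pi_\mu$. Its analogue for stationary laws was used for finite-memory lower bounds in Ref. [9].

### 3. Proof of Theorem 2 for $D=1$

Let $I(\mu)$ be the Fisher information of $P_\mu$. Differentiating Eq. (B6) gives

$$\partial\log Z=\Big\langle\sum_i\partial\log w_\mu(i,F(i))\Big\rangle,\qquad\partial^2\log Z=I+\Big\langle\sum_i\partial^2\log w_\mu(i,F(i))\Big\rangle .$$

By (B4), $|\partial\log Z|\le N\delta$ and $|\partial^2\log w_\mu|\le\delta+2\delta^2$. Integrating the second identity and using $m\le\sqrt n$,

$$\int_0^1I\,d\mu\le N(3\delta+2\delta^2)\le Cm\ell^3 .$$

For a smooth prior density $p$ vanishing at $0$ and $1$, the van Trees inequality [14] bounds the Bayes squared error of any estimator below by $\big(\int Ip+\int p'^2/p\big)^{-1}$. Our estimator is a randomised function of $F$. Taking $p=30\mu^2(1-\mu)^2$ gives the bound $c/(m\ell^3)$. ∎

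### 4. Proof of Theorem 2 for $D\ge2$

The next lemma shows that $N$ states of sensitivity $\eta$ can distinguish only $O(1+\eta N)$ alternatives.

**Lemma 3.** *Suppose that $\underline w\le w_\mu\le(1+\eta)\underline w$ entrywise for all $\mu$ in a set $U$, where $0<\eta\le1/2$. Then*

$$\sum_x\sup_{\mu\in U}\pi_\mu(x)\le1+4\eta N .$$

*Proof.* Write $w_\mu=(1-\eta)\underline w+\eta\tilde w_\mu$, so that $\underline w\le\tilde w_\mu\le2\underline w$. For a set $A$ of transient states, consider the chain that uses the rows of $\tilde w_\mu$ on $A$ and those of $\underline w$ elsewhere. Denote its forest sum by $Z^A_\mu$ and its absorption law by $\pi^A_\mu$. Expanding the product in Eq. (B6) shows that $\pi_\mu=\langle\pi_\mu^A\rangle$, where $A$ is random with

$$P(A)\propto\eta^{|A|}(1-\eta)^{N-|A|}Z_\mu^A .$$

Adding one state to $A$ at most doubles $Z^A_\mu$. So each state belongs to $A$ with probability at most $2\eta$, conditionally on the membership of any other states. Revealing the states one at a time, we can couple $A$ to a set $B\supseteq A$ that contains each state independently with probability $2\eta$. The law of $B$ does not depend on $\mu$.

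Fix $B$. Let $a_j(x)$ be the probability that the chain started at $j$ is absorbed at $x$ without visiting $B$, with $a_j=0$ for $j\in B$. For $A\subseteq B$, this depends on neither $A$ nor $\mu$.

Condition on $i$ being the last state of $B$ visited. The output law is then proportional to $\sum_jw'(i,j)a_j(x)$, where $w'$ is the row used at $i$. Since $\underline w\le w'\le2\underline w$, this law is at most $2\kappa_i(x)$, where $\kappa_i$ is the probability distribution proportional to $\sum_j\underline w(i,j)a_j(x)$. States that cannot be last are omitted. Therefore

$$\pi^A_\mu(x)\le a_{\rm start}(x)+2\sum_{i\in B}\kappa_i(x).$$

The right-hand side depends only on $B$ and $x$, and its sum over $x$ is at most $1+2|B|$. Averaging over $B$ proves the lemma. ∎

Take $U=[0,\omega]^D$ with $\omega=c\ell^{-3/2}$. For small $c$, Eq. (B4) shows that the logarithm of each nonzero weight varies by at most $m/(4\sqrt n)$ on $U$. Lemma 3 then applies with $\underline w=\min_Uw_\mu$ and $\eta=m/(2\sqrt n)$.

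Choose a grid of $k^D$ ground truths in $U$, with spacing $\omega/k$, where

$$k=\big\lceil(2+8\eta N)^{1/D}\big\rceil\le C\big(mn^{(D-1)/2}\big)^{1/D}.$$

Any guess of a uniformly chosen grid point from one sample of $\pi_\mu$ succeeds with probability at most $k^{-D}\sum_x\sup_U\pi_\mu(x)\le1/2$. Apply this to the grid point nearest to $\hat\mu$. For some $\mu$, we get $|\hat\mu-\mu|\ge\omega/(2k)$ with probability at least $1/2$. The mean squared error is then at least

$$\frac{\omega^2}{8k^2}\ge c\,\ell^{-3}m^{-2/D}n^{-(1-1/D)}.\qquad∎$$

## Appendix C: The case of one parameter

Without a time limit, rare histograms may control the stationary state, and they cannot be discarded as in Appendix B. We bound their total effect directly.

### 1. Linear response

The histograms form a Markov chain with positive transition matrix $P=KW$. It has a unique stationary law $\pi$, which is smooth in $\mu$, and the law of $\varphi_t$ converges to $p_{st}=\pi K$.

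Fix $\mu$ and a function $G(x)\in[0,1]$, and let $g$ solve the Poisson equation $g-Pg=G-\pi G$. Differentiating $\pi P=\pi$ gives $\partial(\pi G)=\pi(\partial P)g$. We may assume that $g$ is not constant.

Write $\langle\,\cdot\,;E\rangle_\varphi$ for expectation under $W(\varphi,\cdot)$ restricted to an event $E$, and put

$$u(\varphi)=\langle g\rangle_\varphi,\qquad\sigma(\varphi)=\langle|g-u|\rangle_\varphi>0,\qquad S(\varphi)=\langle z|g-u|\rangle_\varphi .$$

Since $\sum_x\partial W=0$, Eq. (B3) gives $|\partial(\pi G)|\le(Cm/\sqrt n)\int S\,dp_{st}$. We will prove

$$\int S\,dp_{st}\le C\sqrt n .\tag{C1}$$

Integrating over $\mu$ then gives Eq. (7), because $K$ contracts total variation. Two ground truths at distance $c/m$ thus have stationary laws within $1/2$ of each other in total variation. For one of them the error is at least $c/(2m)$ with probability at least $1/4$. So (C1) implies Theorem 3.

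The dynamics enters the proof of (C1) only through the inequality

$$\int_{\{u\le v\}}\langle(g-v)_+\rangle_\varphi\,dp_{st}\le\tfrac12\qquad\text{for every }v\in\mathbb R.\tag{C2}$$

To see it, use stationarity, Jensen's inequality and $|g-Pg|\le1$ to get

$$\int\big[\langle|g-v|\rangle_\varphi-|u-v|\big]dp_{st}\le\pi|g-v|-\pi|Pg-v|\le1 .$$

The integrand is nonnegative, and it equals $2\langle(g-v)_+\rangle_\varphi$ when $u\le v$.

We also need to compare different models. Primes refer to a model $\varphi'$ with $d=\sqrt n|\varphi-\varphi'|$. Averaging $|u-u'|\le|g-u|+|g-u'|$ under $W(\varphi,\cdot)$ on $\{z<r_0\}$, and using (B2), gives

$$|u-u'|\le e^{C(1+d^2)}(\sigma+\sigma').\tag{C3}$$

Let $r_1\ge\max(r_0,8)$ be a large constant power of two, to be fixed below. For powers of two $r\ge r_1$ define

$$\sigma_r(\varphi)=\langle|g-u|\,;\,r\le z<2r\rangle_\varphi .$$

Call $\varphi$ *tame* if $\sum_r\sigma_r\le\sigma/8$. Call the pair $(\varphi,r)$ *heavy* if $\sigma_r\ge\sigma/r^2$. Summing over the remaining $r$ shows that $S\le(r_1+1)\sigma+2\sum_{\rm heavy}r\sigma_r$. It also shows that $\sigma\le16\sum_{\rm heavy}\sigma_r$ unless $\varphi$ is tame. It therefore suffices to prove

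$$\int_{\rm tame}\sigma\,dp_{st}\le C\sqrt n,\qquad\int\sum_{\rm heavy}r\sigma_r\,dp_{st}\le C\sqrt n.\tag{C4}$$

### 2. Typical histograms

Constants in this part may depend on $r_1$. Let $\varphi$ be tame. For any $v$, put $E=\{z<r_1\}$ and $Y=\langle|g-v|;E\rangle_\varphi$. Since $|\langle g-u;E\rangle_\varphi|\le\sigma/8$, we have $|u-v|W(\varphi,E)\le Y+\sigma/8$. Hence

$$\tfrac78\sigma\le\langle|g-u|;E\rangle_\varphi\le2Y+\tfrac18\sigma ,$$

so $Y\ge3\sigma/8$. Taking $v=u'$ and using (B2) gives $\sigma'\ge c\sigma$ whenever $d\le1$.

Within one cell of Appendix B, the tame models thus have values of $\sigma$ within constant factors of some number $\bar\sigma$. By (C3), their values of $u$ lie in an interval of length $C\bar\sigma$. A bounded number of levels $v$ therefore meets all their intervals $[u,u+\sigma/4]$.

For $v$ in such an interval, $\langle(g-v)_+\rangle_\varphi\ge\sigma/2-\sigma/4$. By (C2), each cell contributes $O(1)$ to the first integral in (C4). There are $\lceil\sqrt n\rceil$ cells, which proves the first bound.

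### 3. Rare histograms

Constants in this part do not depend on $r_1$. Call a heavy pair *upward* if $(g-u)_+$ contributes at least half of $\sigma_r$. The other heavy pairs are upward for $-g$, so it suffices to treat upward pairs.

Attach to an upward pair the interval $(u,u+\Delta]$, where $\Delta=\sigma e^{c_1r^2}$ and $c_1$ is half the constant $c$ in (B1). For large $r_1$ we have $\Delta\ge8\sigma$ and $\Delta\,W(\varphi,\{z\ge r\})\le\sigma/(4r^2)\le\sigma_r/4$. Therefore

$$\langle(g-v)_+\,;\,r\le z<2r\rangle_\varphi\ge\sigma_r/4\qquad\text{for }v\le u+\Delta .\tag{C5}$$

If instead $v>u+\Delta$, then $|g-v|\ge4\sigma$ on the event $\{g\le u+4\sigma,\ z<r_0\}$, which has probability at least $1/4$. In both cases $\langle|g-v|;z<2r\rangle_\varphi\ge\sigma/(4r^2)$. Taking $v=u'$ and using (B2) gives

$$\sigma\le e^{C(r+rd+d^2)}\sigma'\qquad\text{for every }\varphi'.\tag{C6}$$

**Lemma 4.** *Any finite family of upward pairs with disjoint intervals satisfies $\sum r\le C\sqrt n$.*

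*Proof.* List the pairs as $(\varphi^{(i)},\rho_i)$, $i=1,\dots,k$, in nondecreasing order of $\varphi^{(i)}$. Put $d_i=\sqrt n(\varphi^{(i+1)}-\varphi^{(i)})$, so that $\sum d_i\le\sqrt n$. Give the gap between $i$ and $i+1$ the weight

$$a_i=C\big[(\rho_i+\rho_{i+1})(1+d_i)+d_i^2\big].$$

By (C3) and (C6), we have $\sigma_{i+1}+|u_{i+1}-u_i|\le e^{a_i}\sigma_i$. The same holds with the two pairs exchanged. By induction,

$$\sigma_j+|u_j-u_i|\le\sigma_i\,e^{a(i,j)},$$

where $a(i,j)$ is the total weight of the gaps between $i$ and $j$. Disjointness makes the $u_i$ distinct, and it forces $u_j-u_i\ge\Delta_i$ when $u_j>u_i$. Thus

$$a(i,j)\ge c_1\rho_i^2\qquad\text{whenever }u_j>u_i .\tag{C7}$$

Add two outer gaps with weights $a_0=a_k=4c_1n\ge c_1\max_i\rho_i^2$. Now delete the points in increasing order of $u_i$. At each deletion, merge the two adjacent gaps and add their weights.

When point $i$ is deleted, each adjacent gap either ends at a point with larger $u$ or contains an outer gap. By (C7), both weights $a,a'$ are at least $c_1\rho_i^2$. The sum of the square roots of all gap weights therefore falls by

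$$\sqrt a+\sqrt{a'}-\sqrt{a+a'}\ \ge\ \tfrac12\min(\sqrt a,\sqrt{a'})\ \ge\ \tfrac12\sqrt{c_1}\,\rho_i .$$

Put $\Sigma=\sum_i\rho_i$. Summing over deletions and using the Cauchy–Schwarz inequality,

$$\Sigma\le C\sum_{i=0}^k\sqrt{a_i}\le C\sqrt{\Sigma\,(k+\sqrt n)}+C\sqrt n .$$

Hence $\Sigma\le C_2(k+\sqrt n)$ for a constant $C_2$. Finally $k\le\Sigma/r_1$, so choosing $r_1\ge2C_2$ gives $\Sigma\le2C_2\sqrt n$. ∎

Let $V(v)$ be the supremum of $\sum r$ over the families in Lemma 4 whose intervals lie in $(-\infty,v]$. This function is nondecreasing, with values in $[0,C\sqrt n]$. Appending one pair to a family shows that $V(u+\Delta)\ge V(u)+r$ for every upward pair.

The Stieltjes measure $dV$ thus has total mass at most $C\sqrt n$, and it gives mass at least $r$ to $[u,u+\Delta]$. The events $\{r\le z<2r\}$ are disjoint, so (C5) yields, for every $\varphi$,

$$\sum_{\rm upward}r\sigma_r\le4\int_{[u,\infty)}\langle(g-v)_+\rangle_\varphi\,dV(v).$$

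Integrating against $p_{st}$ and applying (C2) proves the second bound in (C4). This completes the proof of Theorem 3. ∎
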